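# Controller Zeros and the High-Rate Gap Between the Minimal Average Data Rate and Its Information-Theoretic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva, Derpich, Østergaard and Encina located the minimal average data rate for a given quadratic performance within 1.254 bits of an information-theoretic lower bound. This paper asks which property of the plant decides how large the gap really is. We consider Gaussian LTI plants with scalar control and measurement, a regular LQG problem, and an LQG controller without zeros on the unit circle. The coders may share randomness, and the performance level tends to the LQG optimum. We bound the limiting gap from both sides using only the non-minimum-phase zeros $z_i$ of the LQG controller. The gap is positive for every such plant, and it vanishes along a sequence of plants if and only if $\sum_i(1-|z_i|^{-2})$ tends to infinity. It is at least an absolute constant times $\prod_i|z_i|^{-2/3}$. For every finite value of $\prod_i|z_i|$, some plant attains this bound up to an absolute factor.

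## I. Introduction

This paper concerns the data rate needed to control a noisy linear time-invariant (LTI) plant over a noiseless digital channel. The rate needed for stability is fixed by the unstable poles of the plant [2]. For a prescribed performance, only bounds are available. Silva, Derpich, Østergaard and Encina [1] treated plants with one control input and one sensor output. They derived a lower bound from a signal-to-noise ratio (SNR) minimization, and a dithered scalar quantizer that comes within 1.254 bits of it. They attribute one bit to sample-by-sample entropy coding and 0.254 bits to the uniform quantization noise.

Later work computed the lower bound for multivariable plants [3] and extended the upper bound to such plants [4], to undithered quantizers [5], to time-invariant codes [6] and to nonlinear systems [7]. The converses in these works are directed-information bounds, so they do not show that any gap is necessary. Their guarantees on the gap stay bounded away from zero at high rate.

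Quantization theory suggests that 0.254 bits is the true high-rate loss of a scalar loop. This is the loss of scalar quantization [8], and Linder and Zamir [9] proved that causal coders of a stationary source cannot avoid it. Vector quantizers do avoid it [10], but they wait for a block of samples. However, the encoder in [9] observes only the signal to be reproduced. In a control loop, that signal can be a non-minimum-phase function of what the encoder observes. Non-minimum-phase zeros are known to affect entropy rates [11]. To our knowledge, their effect on the operational gap has not been studied.

Let $z_1,\dots,z_r$ be the zeros of the optimal non-networked controller outside the unit circle, including those at infinity, and put

$$\beta=\sum_{i=1}^r\bigl(1-|z_i|^{-2}\bigr),\qquad \Pi=\prod_{i=1}^r|z_i| .\tag{1}$$

Under the assumptions of Section II, and as the performance level tends to its optimum, we prove that

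$$c\,(2+\beta)^{-7/3}e^{-\beta/3}\ \le\ \text{gap}\ \le\ C\,\frac{\log(2+\beta)}{2+\beta},\qquad\quad \text{gap}\ \ge\ c\,\Pi^{-2/3}.$$

The constants are absolute, and the exponents $1/3$ and $2/3$ cannot be improved. Thus both losses identified in [1] are negligible for some unstable plants whose optimal controller has direct feedthrough. For these plants, no sample can wait for the end of a block.

The reduction to a source coding problem follows the usual separation argument [12], [5]. Our coder combines two-stage quantization [13] with Poisson channel simulation [14], [15]. The main new tool is the converse, which decomposes the excess rate once forwards and once backwards in time. The first decomposition forces the cells of a good encoder to be long, and the second limits their length.

Section II states the problem and Section III reduces it to source coding. Sections IV and V give lower and upper bounds on the gap. Section VI expresses them through the zeros, Section VII gives an extremal example, and Section VIII concludes.

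*Notation:* Logarithms are natural, and rates and word lengths are in nats. We write $x^k$ for $x_0,\dots,x_k$. Filters start from rest, and *stable* means proper with all poles in $|z|<1$. We put $\mathbb U=\{1\le|z|\le\infty\}$. The density of $\mathcal N(0,\theta I)$ is $\varphi_\theta$. The symbols $c,C$ denote positive absolute constants, which may change from line to line.

## II. Problem Setup

The plant is

$$x_{k+1}=Ax_k+B_1d_k+B_2u_k,\quad e_k=C_1x_k+D_{11}d_k+D_{12}u_k,\quad y_k=C_2x_k+D_{21}d_k,$$

with $u$ and $y$ scalar. Its transfer function from $u$ to $y$ is $P_{22}$. Performance is measured by the steady-state variance $\sigma_e^2$ of $e$.

**Assumption 2.1.**

(a) The disturbance $d$ is i.i.d. $\mathcal N(0,I)$. The state $x_0$ is Gaussian, independent of $d$, and has positive definite covariance.

(b) The control and filtering Riccati equations of the LQG problem have stabilizing solutions $X$ and $\Sigma$, with $\Lambda=D_{12}^TD_{12}+B_2^TXB_2>0$ and $\sigma_\nu^2=C_2\Sigma C_2^T+D_{21}D_{21}^T>0$.

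(c) The LQG controller $K_\star$, from $y$ to $u$, does not vanish on the unit circle.

Part (b) holds if $(A,B_2)$ is stabilizable, $(C_2,A)$ is detectable, and the subsystems $u\to e$ and $d\to y$ are nonzero with no invariant zeros on the unit circle [16]. Assumption 2.1 is in force throughout. The variance achieved by $K_\star$ is $D_{\inf}$.

At time $k$, the encoder maps $y^k$ and its side information to a binary word $m_k$. The decoder maps $m^k$ and its side information to $u_k$. All the side information, denoted by $\mathcal S$, is independent of $(x_0,d)$ and may be shared. As in the coder of [1], $m_k$ belongs to a prefix-free code that may depend on $k$ and on the shared side information. We also allow the code to depend on $m^{k-1}$, although our construction does not use this. We do not impose decoder invertibility, which [1] introduces as a normalization.

A scheme is *admissible* if $(x,y,u,d)$ are jointly second-order and asymptotically wide-sense stationary (AWSS). Its rate $\mathscr R$ is the upper limit of the time-averaged expected word length. Let $\mathscr R(D)$ be the infimum of $\mathscr R$ over admissible schemes with $\sigma_e^2\le D$.

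The bound of [1] refers to the linear scheme

$$u=Fw,\qquad w=v+q,\qquad v=z^{-1}L_ww+L_yy,\tag{2}$$

where $q$ is independent white Gaussian noise and the filters are proper. Let $\gamma'(D)$ be the infimum of $\sigma_v^2/\sigma_q^2$ over internally stable loops (2) with $\sigma_e^2\le D$. By [1], the gap

$$g(D)=\mathscr R(D)-\tfrac12\log\bigl(1+\gamma'(D)\bigr)$$

lies between $0$ and about 1.254 bits for every $D>D_{\inf}$. We study

$$\underline g=\liminf_{D\downarrow D_{\inf}}g(D),\qquad \overline g=\limsup_{D\downarrow D_{\inf}}g(D).$$

Let $z_1,\dots,z_r$ be the zeros of $K_\star$ in $\mathbb U$, with multiplicity, and define the all-pass filter

$$\Theta(z)=\prod_{i=1}^r\frac{z^{-1}-z_i^{-1}}{1-\bar z_i^{-1}z^{-1}}=\sum_{i\ge0}b_iz^{-i}.$$

Let $\Theta_N$ be the $N\times N$ lower triangular Toeplitz matrix with first column $(b_0,\dots,b_{N-1})$, and let $\mu_N^2=\sum_{i<N}b_i^2$. Then $\mu_N\le\|\Theta_N\|\le1$ and $\mu_1=1/\Pi$.

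## III. An Equivalent Source Coding Problem

This section shows that the coder must reproduce the output of $\Theta$ while observing its input.

Let $G$ be the steady-state Kalman gain, and define

$$\xi_{k+1}=A\xi_k+B_2u_k+G\nu_k,\qquad \nu_k=y_k-C_2\xi_k,\qquad \xi_0=0.$$

The Gaussian processes $\tilde x=x-\xi$ and $\nu$ do not depend on the coding scheme. The controller $K_\star$ is $u_k=K_x\xi_k+K_\nu\nu_k$, where $A+B_2K_x$ is stable. Put

$$T=K_\nu+K_x(zI-A)^{-1}G,\qquad M^{-1}=1-K_x(zI-A)^{-1}B_2,$$

$$s=T\nu,\qquad \hat s=M^{-1}u,\qquad \tilde s=\hat s-s=u-K_x\xi-K_\nu\nu .$$

Choosing $u$ causally is the same as choosing $\hat s$ causally. By induction, $m^k$ is a function of $(\nu^k,\mathcal S)$. Conversely, an encoder that knows the decoder's side information can compute $\nu^k$.

**Lemma 3.1.** There is $\alpha>0$ such that, for every $k$, the covariance matrix of $\nu^k$ is at least $\alpha\sigma_\nu^2I$ and differs from $\sigma_\nu^2I$ by a matrix of rank at most $\dim x$. Every admissible scheme, and every internally stable loop (2), satisfies

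$$\sigma_e^2=D_{\inf}+\Lambda\lim_{k\to\infty}\operatorname{Var}\tilde s_k .\tag{3}$$

*Proof.* See Appendix A. ∎

From now on, $\theta=(D-D_{\inf})/\Lambda$ is the variance allowed for $\tilde s$.

**Lemma 3.2.** We have $T=\Theta\Omega$, where $\Omega$ is biproper and $\Omega^{-1}$ is stable. The poles of $\Omega$ in $\mathbb U$ are the eigenvalues of $A$ in $\mathbb U$, with multiplicity, and none of them is a zero of $\Theta$.

*Proof.* Since $A-GC_2$ and $A+B_2K_x$ are stable, the realization of $T$ is stabilizable and detectable. Hence its poles in $\mathbb U$ are exactly the eigenvalues of $A$ there. Let $\chi=\det(zI-A)$. Then $M=\chi/\det(zI-A-B_2K_x)$, and

$$\nu=\tilde M(y-P_{22}u),\qquad \tilde M=\chi/\det(zI-A+GC_2),$$

with $\tilde M$ and $\tilde MP_{22}$ stable. Under $K_\star$ we have $u=U\nu$ and $y=Y\nu$, where $U=MT$ and $Y$ are stable, $Y(\infty)=1$, and

$$\tilde MY-\tilde MP_{22}U=1.\tag{4}$$

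So $U$ and $Y$ have no common zero in $\mathbb U$. Therefore $K_\star=U/Y$, $U$ and $T$ have the same zeros in $\mathbb U$, and the claims follow. ∎

Put

$$\omega=\Omega\nu,\qquad \kappa=\Omega(\infty),\qquad \sigma^2=\kappa^2\sigma_\nu^2 .$$

Then $s=\Theta\omega$, and $\omega^k$ and $\nu^k$ determine each other. Lemma 3.1 gives

$$h(\omega^{n-1})\ge\tfrac n2\log(2\pi e\sigma^2)-O(1).\tag{5}$$

It also gives the following property.

**(P)** For fixed $N$, the conditional covariance of $(\omega_k,\dots,\omega_{k+N-1})$ given $\omega^{k-1}$ is bounded below by a positive multiple of $I$, uniformly in $k$.

**Lemma 3.3.** For every $D>D_{\inf}$,

$$\sigma^2/\theta\ \le\ 1+\gamma'(D)\ \le\ \sigma^2/\theta+\|\kappa/\Omega\|_2^2 .$$

*Proof.* Consider an internally stable loop (2) with $\sigma_e^2\le D$. Put $S=(1-z^{-1}L_w-P_{22}FL_y)^{-1}$ and $V=M^{-1}F$. Then

$$w=SL_y\tilde M^{-1}\nu+Sq,\qquad \tilde s=Vw-T\nu .$$

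The transfer matrix from $(\nu,q)$ to $(w,\tilde s)$ has determinant $ST$. By Hadamard's inequality, the product of the spectra of $w$ and $\tilde s$ is at least $|S\Omega|^2\sigma_\nu^2\sigma_q^2$.

Internal stability makes $S$ vanish at the eigenvalues of $A$ in $\mathbb U$, with multiplicity. Thus $S\Omega$ is stable and equals $\kappa$ at infinity, so the mean of $\log|S\Omega|$ over the unit circle is at least $\log|\kappa|$. Jensen's inequality gives $\sigma_w^2\theta\ge\sigma^2\sigma_q^2$. Since $\sigma_w^2=\sigma_v^2+\sigma_q^2$, the lower bound follows.

For the upper bound, choose

$$F=U/\kappa,\qquad L_y=\Omega\tilde M,\qquad 1-z^{-1}L_w=\Omega\tilde MY/\kappa,\qquad \sigma_q^2=\theta .$$

These filters are stable, and (4) gives $S=\kappa/\Omega$. The loop is internally stable because $\chi\Omega$ has no zeros with $|z|\ge1$. Finally, $w=\kappa\nu+Sq$ and $\tilde s=\Theta q$. ∎

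Hence the lower bound of [1] equals $\frac12\log(\sigma^2/\theta)+O(\theta)$. The all-pass factor does not appear in this expression. We show next that it does affect $\mathscr R(D)$.

## IV. A Lower Bound on the Gap

**Theorem 4.1.** Under Assumption 2.1, for every $N\ge1$,

$$\underline g\ \ge\ \frac{\|\Theta_N\|^{2/3}}{1100\,N}.$$

*Proof.* Put $\mu=\|\Theta_N\|$ and fix $\epsilon>\max\{0,2N\underline g\}$. By Lemmas 3.1 and 3.3, there are arbitrarily small $\theta$, each with an admissible scheme such that $\lim\operatorname{Var}\tilde s_k\le\theta$ and

$$\Gamma=\mathscr R-\tfrac12\log(\sigma^2/\theta)<\epsilon/(2N).$$

We subtract $\mathbb E\tilde s_k$ from $\hat s_k$, so that $\lim\mathbb E\tilde s_k^2\le\theta$. By Kraft's inequality, $H(m^{n-1}\mid\mathcal S)\le n\mathscr R+o(n)$.

*Step 1: Preliminaries.* Being all-pass, $\Theta$ has a minimal realization with state $\zeta_k\in\mathbb R^r$, $\zeta_0=0$, in which the map $(\zeta_k,\omega_k)\mapsto(\zeta_{k+1},s_k)$ is orthogonal [17]. If $r=0$, the state is omitted below.

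By Lemma 3.2, the stable filters $\Theta$ and $\Omega^{-1}$ have no common zero in $\mathbb U$. So $X_1\Theta+X_2\Omega^{-1}=1$ for some stable $X_1,X_2$. The signal $\omega-X_1\hat s=X_2\nu-X_1\tilde s$ then has bounded second moments. Driving the realization of $\Theta$ with $X_1\hat s$ gives an estimate $\hat\zeta_n$, determined by $(m^{n-1},\mathcal S)$, with

$$\sup_n\mathbb E|\zeta_n-\hat\zeta_n|^2<\infty.\tag{6}$$

Split the times $0,\dots,n-1$, where $n=JN$, into $J$ windows of length $N$. Bold symbols $\boldsymbol\omega_j,\mathbf s_j,\hat{\mathbf s}_j,\mathbf m_j$ collect the samples in window $j$. Put $Z_j=\zeta_{jN}$ and $\mathcal F_j=(\mathcal S,\mathbf m^{j-1})$. The map $(Z_j,\boldsymbol\omega_j)\mapsto(Z_{j+1},\mathbf s_j)$ is orthogonal.

For a random vector $V\in\mathbb R^N$ and an estimate $\hat V$ determined by data $\mathcal G$, write

$$\mathsf D(V,\hat V\mid\mathcal G)=\tfrac N2\log(2\pi\theta)+\frac{\mathbb E|V-\hat V|^2}{2\theta}-h(V\mid\mathcal G)\ \ge0 .$$

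This is the mean relative entropy of the conditional law of $V$ with respect to $\mathcal N(\hat V,\theta I)$. We shall use that relative entropy dominates the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$.

*Step 2: Two decompositions of the excess rate.* The map $\omega^{n-1}\mapsto(s^{n-1},\zeta_n)$ is an isometry. Applying its transpose to $(\hat s^{n-1},\hat\zeta_n)$ gives an estimate $\hat\omega^{n-1}$, determined by $\mathcal F_J$. By (6), its total mean-square error is at most $n\theta+o(n)$. Define

$$\epsilon_j'=\mathsf D(\boldsymbol\omega_j,\hat{\boldsymbol\omega}_j\mid\boldsymbol\omega^{j-1},\mathcal F_J).$$

Since $h(\omega^{n-1}\mid\mathcal F_J)\ge h(\omega^{n-1})-H(m^{n-1}\mid\mathcal S)$, the chain rule and (5) give

$$\sum_{j<J}\epsilon_j'\le n\Gamma+o(n).\tag{7}$$

This argument shows that $\Gamma\ge0$ for every scheme of finite rate, so $\underline g\ge0$. We may therefore assume $\mu>0$.

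Next define

$$\epsilon_j''=H(\mathbf m_j\mid Z_j,\boldsymbol\omega_j,\mathcal F_j)+\mathsf D(\mathbf s_j,\hat{\mathbf s}_j\mid Z_{j+1},\mathcal F_{j+1}).$$

For $j\ge r$, controllability makes $(Z_j,\boldsymbol\omega_j)$ a nondegenerate Gaussian vector. The words have finite entropy, so all the terms below are finite. By orthogonality,

$$
\begin{aligned}
I(\mathbf m_j;Z_j,\boldsymbol\omega_j\mid\mathcal F_j)&=h(Z_j,\boldsymbol\omega_j\mid\mathcal F_j)-h(Z_{j+1},\mathbf s_j\mid\mathcal F_{j+1})\\
&\ge h(\boldsymbol\omega_j\mid\boldsymbol\omega^{j-1})-h(\mathbf s_j\mid Z_{j+1},\mathcal F_{j+1})+h(Z_j\mid\mathcal F_j)-h(Z_{j+1}\mid\mathcal F_{j+1}).
\end{aligned}
$$

The left side is $H(\mathbf m_j\mid\mathcal F_j)-H(\mathbf m_j\mid Z_j,\boldsymbol\omega_j,\mathcal F_j)$. The last two terms telescope, and $h(Z_J\mid\mathcal F_J)$ is bounded above by (6). Summing and using (5),

$$\sum_{r\le j<J}\epsilon_j''\le n\Gamma+o(n).\tag{8}$$

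By (7) and (8), for $J$ large there is a window $j\ge r$ with

$$\epsilon_j'+\epsilon_j''\le\epsilon .$$

Fix such $J$ and $j$.

In the remaining steps, $o(1)$ refers to $\theta\to0$, with the plant, $N$ and $\epsilon$ fixed. By (P), translating $\boldsymbol\omega_j$ by a vector of length $O(\sqrt\theta)$ changes the law of $(\mathcal S,\boldsymbol\omega^{j})$ by $o(1)$, in Hellinger distance and in total variation. This holds uniformly in $j$ and in the scheme. Choose $\mathbf v\in\mathbb R^N$ with $|\mathbf v|=\sqrt\theta$ and $|\Theta_N\mathbf v|=\mu\sqrt\theta$.

*Step 3: The cells are long.* Condition on $(\mathcal S,\boldsymbol\omega^{j-1})$. Then $\mathbf m_j=f(\boldsymbol\omega_j)$ for some function $f$. Let $p$ be the conditional density of $\boldsymbol\omega_j$, and put

$$p_i=p\,\mathbf 1\{f=i\},\qquad q_i(x)=\mathbb E\bigl[\mathbf 1\{\mathbf m_j=i\}\,\varphi_\theta(x-\hat{\boldsymbol\omega}_j)\mid\mathcal S,\boldsymbol\omega^{j-1}\bigr].$$

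Let $\delta^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Data processing gives $\mathbb E\int\delta^2\le\epsilon_j'\le\epsilon$.

We have $\varphi_\theta(x)^2=e\,\varphi_\theta(x-\mathbf v)\varphi_\theta(x+\mathbf v)$. By Cauchy–Schwarz, $q_i(x)^2\le e\,q_i(x-\mathbf v)q_i(x+\mathbf v)$, and hence

$$2\sqrt{q_i(x)}\le\sqrt{q_i(x-\mathbf v)}+\sqrt e\,\sqrt{q_i(x+\mathbf v)}.$$

Suppose $f(x)=i\ne f(x+\mathbf v)$. Then $p_i(x)=p(x)$ and $p_i(x+\mathbf v)=0$, so

$$\sqrt{p(x)}\le\bigl|\sqrt{p(x-\mathbf v)}-\sqrt{p(x)}\bigr|+2\delta(x)+\delta(x-\mathbf v)+\sqrt e\,\delta(x+\mathbf v).$$

Take $L^2$ norms over the set of such $x$ and over the conditioning variables. Since $(3+\sqrt e)^2<22$,

$$\Pr\{f(\boldsymbol\omega_j+\mathbf v)\ne f(\boldsymbol\omega_j)\}\le22\epsilon+o(1).$$

For any fixed integer $l\ge1$, a union bound over $l$ translates now gives

$$\Pr\{f(\boldsymbol\omega_j+l\mathbf v)\ne f(\boldsymbol\omega_j)\}\le22\,l\epsilon+o(1).\tag{9}$$

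*Step 4: The cells cannot be too long.* Let $W=(Z_j,\boldsymbol\omega_j)$ and $\mathbf d=(0,l\mathbf v)$. Let $\psi(W)$ be a most probable value of $\mathbf m_j$ given $(W,\mathcal F_j)$; we suppress its dependence on $\mathcal F_j$. Since $1-\max_i\Pr(i)\le H$ for any discrete law,

$$\Pr\{\mathbf m_j\ne\psi(W)\}\le H(\mathbf m_j\mid W,\mathcal F_j)\le\epsilon .\tag{10}$$

Applying (10) before and after the translation, and using (9),

$$\Pr\{\psi(W+\mathbf d)\ne\psi(W)\}\le24\,l\epsilon+o(1).\tag{11}$$

Given $\mathcal F_j$, let $\pi$ be the density of $W$, and consider three densities on pairs $(w,i)$:

- $\pi_0$ is the density of $(W,\mathbf m_j)$.
- $\pi_1(w,i)=\pi(w)\mathbf 1\{\psi(w)=i\}$.
- $\pi_2(w,i)=\bar\pi(z,i)\,\varphi_\theta(\mathbf s-\hat{\mathbf s}_j(i))$, where $(z,\mathbf s)$ is the orthogonal image of $w$ and $\bar\pi$ is the density of $(Z_{j+1},\mathbf m_j)$.

The norms and probabilities below include the average over $\mathcal F_j$. By (10), $\|\sqrt{\pi_1}-\sqrt{\pi_0}\|^2$ is at most twice the first term of $\epsilon_j''$. Also, $\|\sqrt{\pi_0}-\sqrt{\pi_2}\|^2$ is at most the second term. Therefore

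$$\|\sqrt{\pi_1}-\sqrt{\pi_2}\|\le2\sqrt\epsilon .\tag{12}$$

Let $E=\{(w,i):\psi(w)=\psi(w+\mathbf d)=i\}$. By (11) and (12),

$$\pi_2(E^c)\le\bigl(\sqrt{24l\epsilon}+2\sqrt\epsilon\bigr)^2+o(1)\le49\,l\epsilon+o(1).\tag{13}$$

On $E$ we have $\pi_1(w,i)=\pi(w)$ and $\pi_1(w+\mathbf d,i)=\pi(w+\mathbf d)$. Moreover, $\|\sqrt{\pi(\cdot+\mathbf d)}-\sqrt\pi\|=o(1)$. Using (12) twice,

$$\bigl\|\mathbf 1_E\bigl(\sqrt{\pi_2(\cdot+\mathbf d,\cdot)}-\sqrt{\pi_2}\bigr)\bigr\|\le4\sqrt\epsilon+o(1).\tag{14}$$

The translation by $\mathbf d$ moves $z$ by a constant and $\mathbf s$ by $l\Theta_N\mathbf v$. Consequently,

$$R=\sqrt{\pi_2(w+\mathbf d,i)/\pi_2(w,i)}=R_0\,e^{-l\mu\mathsf n/2}.$$

Here $R_0$ depends only on $(z,i,\mathcal F_j)$, and $\mathsf n$ is the component of $(\mathbf s-\hat{\mathbf s}_j(i))/\sqrt\theta$ along $\Theta_N\mathbf v$. Under $\pi_2$, the variable $\mathsf n$ is standard normal and independent of $R_0$.

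For $0<t\le\frac12$, the event $|R-1|\le t$ confines $\mathsf n$ to an interval of length $\frac{2}{l\mu}\log\frac{1+t}{1-t}$. Its $\pi_2$-probability is thus at most $2t/(l\mu)$. By (14) and Chebyshev's inequality, $E\cap\{|R-1|>t\}$ has $\pi_2$-probability at most $16\epsilon/t^2+o(1)$. Adding (13) and letting $\theta\to0$,

$$1\le49\,l\epsilon+\frac{16\epsilon}{t^2}+\frac{2t}{l\mu}.$$

If $\epsilon\le1/256$, take $t=8\sqrt\epsilon$ and $l=\lfloor1/(196\epsilon)\rfloor\ge1/(392\epsilon)$. The first two terms are then at most $1/4$ each. Hence $\mu\le4t/l\le12544\,\epsilon^{3/2}$, which gives $\epsilon\ge\mu^{2/3}/540$. If $\epsilon>1/256$, the same conclusion holds because $\mu\le1$. Letting $\epsilon\downarrow2N\underline g$ completes the proof. ∎

Theorem 4.1 says that any early response of $\Theta$ costs rate, whatever the coder.

## V. An Upper Bound on the Gap

This section shows that a small early response costs little. The coder describes each sample coarsely at once and refines a whole block later. The refinement uses a known result.

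**Lemma 5.1 ([14], [15]).** Let $Y_1,Y_2,\dots$ be i.i.d. with law $Q$, and let $t_1<t_2<\cdots$ be the points of an independent unit-rate Poisson process. Let $Q'$ have density $f$ with respect to $Q$, and let $J$ minimize $t_i/f(Y_i)$. Then $Y_J\sim Q'$ and $\mathbb E[J\mid Y_J]\le1+f(Y_J)$.

If $\mathsf d$ is the relative entropy of $Q'$ with respect to $Q$, Jensen's inequality gives $\mathbb E\log J\le\mathsf d+\log2$. The Elias delta code [18] describes $J$ with at most $\log J+2\log(1+\log_2J)+\log2$ nats. Its expected length is therefore at most

$$\mathsf d+2\log(1+\mathsf d)+C.\tag{15}$$

**Theorem 5.1.** Under Assumption 2.1, for every $N\ge1$,

$$\overline g\ \le\ 11\,\mu_N^{2/3}+C\,\frac{\log(eN)}N .$$

*Proof.* Fix $\rho\in[1,N]$. Let $\theta_0>0$ be small, and put $\Delta=\rho\sqrt{\theta_0}$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\theta_0\to0$ and are uniform in time.

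*Step 1: A partition.* Let $\Phi$ be the measure $\mathcal N(0,\sigma^2)$. Starting from $\mathbb R$, split every interval longer than $\Delta$ into two intervals of equal $\Phi$-measure, and repeat. Each $x$ reaches a final interval $I$ after finitely many splits. The sequences of left and right choices form a prefix-free code, in which the word for $I$ has length exactly $-\log\Phi(I)$.

Within distance $\Delta$ of $x$, the function $\log\varphi_{\sigma^2}$ differs from its value at $x$ by at most $\delta(x)=\Delta(|x|+\Delta)/\sigma^2$. The parent of $I$ is longer than $\Delta$, so $2\Phi(I)\ge\Delta\varphi_{\sigma^2}(x)e^{-\delta(x)}$. It follows that

$$|I|\ge\tfrac12\Delta e^{-2\delta(x)},\qquad \Phi(I)\ge|I|\,\varphi_{\sigma^2}(x)e^{-\delta(x)}.\tag{16}$$

Since $2\sqrt{2\pi}<6$, these inequalities give

$$-\log\Phi(I)+\log\bigl(|I|+\sqrt{2\pi\theta_0}\bigr)\le-\log\varphi_{\sigma^2}(x)+3\delta(x)+6/\rho .\tag{17}$$

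*Step 2: The scheme.* Divide time into blocks of length $N$, with a shared offset that is uniform on $\{0,\dots,N-1\}$. The first block may be shorter. Let $\hat\omega_{i|k}$ denote the decoder's value for $\omega_i$ at time $k$. Write $\kappa/\Omega=1+\sum_{i\ge1}\alpha_iz^{-i}$, where the $\alpha_i$ decay exponentially.

At time $k$, the encoder sends the word of the interval containing

$$\lambda_k=\omega_k+\sum_{i<k}\alpha_{k-i}\hat\omega_{i|k-1}=\kappa\nu_k+\sum_{i<k}\alpha_{k-i}(\hat\omega_{i|k-1}-\omega_i).\tag{18}$$

The decoder then knows a translate $I_k$ of that interval which contains $\omega_k$. Until the block ends, it represents $\omega_k$ by the midpoint $\omega_k+\eta_k$ of $I_k$. Thus $|\eta_k|\le\Delta/2$.

At the last instant of a block, the encoder appends the word for the index $J$ of Lemma 5.1, generated from fresh shared randomness. It uses $Q'=\prod_k\mathcal N(\omega_k,\theta_0)$, and the law $Q$ with density

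$$\prod_k\frac{\exp\bigl(-\operatorname{dist}(x_k,I_k)^2/2\theta_0\bigr)}{|I_k|+\sqrt{2\pi\theta_0}},$$

where both products run over the block. Both ends know $Q$. The decoder replaces the midpoints by the coordinates $\omega_k+q_k$ of $Y_J$. By Lemma 5.1, $q$ is i.i.d. $\mathcal N(0,\theta_0)$ and independent of $(x_0,d)$ and of the offset.

At every instant, the decoder sets $\hat s_k=\sum_{i\le k}b_{k-i}\hat\omega_{i|k}$ and applies $u=M\hat s$. Appendix B shows that this scheme is admissible.

*Step 3: Performance.* Condition on the offset. We have

$$\tilde s_k=\sum_{i\text{ in completed blocks}}b_{k-i}q_i+\sum_{i\le k\text{ in the unfinished block}}b_{k-i}\eta_i,\tag{19}$$

and $k-i<N$ in the second sum. Given $(\mathcal S,\omega^{i-1})$, the sample $\omega_i$ has a Gaussian density $p$, with $\int|p'|=O(1)$ by (P). Summing over the intervals gives

$$\bigl|\mathbb E[\eta_i\mid\mathcal S,\omega^{i-1}]\bigr|\le\Delta^2\int|p'|=O(\theta_0).$$

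The terms of (19) that precede $\eta_i$ are determined by $(\mathcal S,\omega^{i-1})$. So the cross terms in $\mathbb E\tilde s_k^2$ total $O(\theta_0^{3/2})$, and

$$\mathbb E\tilde s_k^2\le\theta_0\bigl(1+\tfrac14\mu_N^2\rho^2+o(1)\bigr).\tag{20}$$

*Step 4: Rate.* The relative entropy of $Q'$ with respect to $Q$ is the sum over the block of

$$\mathsf d_k=\log\bigl(|I_k|+\sqrt{2\pi\theta_0}\bigr)-\tfrac12\log(2\pi e\theta_0)+\frac1{2\theta_0}\int\operatorname{dist}(\omega_k+t,I_k)^2\varphi_{\theta_0}(t)\,dt .$$

The last term is at most $1/2$, so $\mathsf d_k\le\log(1+\rho)\le N$. By (15), the index costs at most $\sum_k\mathsf d_k+C\log(eN)$ per block.

We need a better bound on the mean of that last term. By (18), $\lambda_k$ is the sum of $\kappa\nu_k$, an independent Gaussian term of variance $O(\theta_0)$, and a term bounded by $O(\Delta)$. Hence $\mathbb Ee^{2\delta(\lambda_k)}=1+o(1)$, and (16) gives $\mathbb E|I_k|^{-1}\le(2+o(1))/\Delta$.

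The distance from $\omega_k+t$ to $I_k$ is at most $|t|$. It vanishes unless $\omega_k$ is within $|t|$ of an endpoint of $I_k$. Since $\sup_Ip\le|I|^{-1}\int_Ip+\int_I|p'|$ for every interval $I$, that event has probability at most $2|t|\bigl(\mathbb E|I_k|^{-1}+O(1)\bigr)$. The third absolute moment of $\mathcal N(0,\theta_0)$ is less than $2\theta_0^{3/2}$. So the last term of $\mathsf d_k$ has mean at most $4/\rho+o(1)$.

Now apply (17) with $x=\lambda_k$, and use $\limsup_k\mathbb E\lambda_k^2\le\sigma^2+o(1)$. This yields

$$\mathscr R\le\tfrac12\log\frac{\sigma^2}{\theta_0}+\frac{10}\rho+C\,\frac{\log(eN)}N+o(1).$$

By (3) and (20), the performance constraint is met with $\theta_0=\theta/(1+\frac14\mu_N^2\rho^2+o(1))$. Lemma 3.3 then gives

$$\overline g\le\frac{\mu_N^2\rho^2}8+\frac{10}\rho+C\,\frac{\log(eN)}N .$$

Take $\rho=\min\{N,\mu_N^{-2/3}\}$. ∎

**Remark 5.1.** The last display explains the exponent $2/3$. Coarse cells of width $\rho\sqrt{\theta_0}$ waste about $1/\rho$ nats at their boundaries. Their errors reach the output through the early response of $\Theta$, which costs about $\mu_N^2\rho^2$. Steps 3 and 4 in the proof of Theorem 4.1 impose the corresponding two costs on every coder.

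## VI. The Gap in Terms of the Zeros

**Theorem 6.1.** Under Assumption 2.1, with $\beta$ and $\Pi$ as in (1),

$$\underline g\ \ge\ \frac1{1100}\max\Bigl\{\Pi^{-2/3},\ \frac1{r+1}\Bigr\},\tag{21}$$

$$c\,(2+\beta)^{-7/3}e^{-\beta/3}\ \le\ \underline g\ \le\ \overline g\ \le\ C\,\frac{\log(2+\beta)}{2+\beta}.\tag{22}$$

In particular, along any sequence of such plants, the conditions $\underline g\to0$, $\overline g\to0$ and $\beta\to\infty$ are equivalent.

*Proof.* Theorem 4.1 with $N=1$ gives the first bound in (21). Some nonzero input of length $r+1$ returns the state $\zeta$ to zero, so $\|\Theta_{r+1}\|=1$. This gives the second.

Let $b(x)=\sum_ib_ix^i=\Theta(1/x)$ and $t=(1+\beta)/(2+\beta)$. For $a\in[0,1]$ we have $-\log\max\{t,a\}\le(1-a^2)/(2t)$. Jensen's formula therefore gives

$$\max_{|x|=t}|b(x)|\ge\prod_i\max\{t,|z_i|^{-1}\}\ge e^{-\beta/(2t)}\ge e^{-(1+\beta)/2}.$$

By Cauchy–Schwarz, this maximum is at most $(\mu_N+t^N)/\sqrt{1-t^2}$. Hence

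$$\mu_N+t^N\ge(2+\beta)^{-1/2}e^{-(1+\beta)/2}.$$

For $N=\lceil(2+\beta)^2\rceil$ we have $t^N\le e^{-(2+\beta)}$, which is less than half of the right side. Theorem 4.1 now gives the lower bound in (22).

For $|x|=\frac12$ and $|a|<1$,

$$1-\Bigl|\frac{x-a}{1-\bar ax}\Bigr|^2=\frac{(1-|a|^2)(1-|x|^2)}{|1-\bar ax|^2}\ge\frac{1-|a|^2}3 .$$

So $|b(x)|^2\le e^{-\beta/3}$ on that circle, and Parseval's identity gives $\mu_N\le2^{N-1}e^{-\beta/6}$. With $N=1+\lfloor\beta/12\rfloor$ we get $\mu_N\le e^{-\beta/12}$. Theorem 5.1 now gives the upper bound in (22). ∎

The condition $\beta\to\infty$ is the divergence of the Blaschke sum of the zeros. Neither $r\to\infty$ nor $\Pi\to\infty$ is sufficient. If all the zeros stay a fixed distance from the unit circle, then $\beta$ is comparable to $r$, and (21) shows that the upper bound in (22) is sharp up to its logarithm.

## VII. An Extremal Example

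Every all-pass filter $\Theta$ of the form in Section II, with real coefficients, arises from an unstable plant. Choose $p>1$ with $\Theta(p)\ne0$, put $k_p=-p/\Theta(p)$, and consider

$$e=\Theta d-u,\qquad (1-pz^{-1})\,y=d+k_pz^{-1}u .\tag{23}$$

Realize each equation minimally. The resulting plant is stabilizable and detectable. The invariant zeros of its subsystems $u\to e$ and $d\to y$ lie among $0$, $p$ and the poles of $\Theta$, so Assumption 2.1(b) holds.

By the choice of $k_p$, the filter $Y=(1+k_pz^{-1}\Theta)/(1-pz^{-1})$ is stable. The identity $(1-pz^{-1})Y-k_pz^{-1}\Theta=1$ shows that $\Theta/Y$ is a stabilizing controller whose zeros in $\mathbb U$ are those of $\Theta$. It gives $u=\Theta d$ in steady state, so $\sigma_e^2=0$. By (3), the optimal LTI controller is unique. Hence $K_\star=\Theta/Y$, and Assumption 2.1(c) holds.

**Theorem 7.1.** For every $\Pi_0\in[1,\infty)$,

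$$\frac{\Pi_0^{-2/3}}{1100}\ \le\ \inf\underline g\ \le\ \inf\overline g\ \le\ C\,\Pi_0^{-2/3},$$

where the infima run over all plants that satisfy Assumption 2.1 and have $\Pi=\Pi_0$.

*Proof.* The lower bound is (21). For $\Pi_0=1$, take $\Theta=1$ in (23) and apply Theorem 5.1 with $N=1$. Otherwise put $a=1/\Pi_0$ and use (23) with

$$\Theta(z)=\frac{z^{-N}-a}{1-az^{-N}} .$$

The zeros are the $N$th roots of $\Pi_0$, so $\Pi=\Pi_0$. Also $b_0=-a$ and $b_1=\dots=b_{N-1}=0$, so $\mu_N=a$. Choose $N$ with $\log(eN)/N\le a^{2/3}$ and apply Theorem 5.1. ∎

For these plants, $\beta=N(1-a^{2/N})\le2\log\Pi_0$. Thus $\overline g\le Ce^{-\beta/3}$, and the exponent in the lower bound of (22) is sharp as well.

The numerical example of [1] lies at the other extreme. Its optimal controller is the minimum-variance controller

$$K_\star\approx-\frac{5.493-2.986z^{-1}}{0.165\,(1+2.579z^{-1})},$$

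whose only zero is near $0.544$. There $r=0$, and the mechanism of Section V offers no gain.

## VIII. Conclusions

For the scalar loops considered here, the non-minimum-phase zeros of the optimal controller decide whether the lower bound of [1] is nearly attained at high rate. The gap is always positive, and it is small exactly when the Blaschke sum of these zeros is large. For a given finite value of $\Pi$, its smallest possible size is of order $\Pi^{-2/3}$.

The results concern the limit $D\downarrow D_{\inf}$, and the constants have not been optimized. We have not determined the exact gap of an individual plant, nor shown that $\underline g=\overline g$. These questions remain open, as does the extension to several inputs and outputs.

## Appendix

### A. Proof of Lemma 3.1

We have $\tilde x_{k+1}=(A-GC_2)\tilde x_k+(B_1-GD_{21})d_k$ and $\nu_k=C_2\tilde x_k+D_{21}d_k$. Let $\Sigma_0$ be the covariance of $x_0$. The covariance of $\nu^k$ has the form $\mathcal O\Sigma_0\mathcal O^T+\mathcal Q$, with $\mathcal Q\succeq0$. It equals $\sigma_\nu^2I$ when $\Sigma_0$ is replaced by $\Sigma$. Choosing $\alpha\in(0,1]$ with $\Sigma_0\succeq\alpha\Sigma$ proves the first assertion.

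Completing the square with the control Riccati equation gives constant matrices $K_d,M_1,M_2$ such that

$$|e_k|^2+x_{k+1}^TXx_{k+1}-x_k^TXx_k=\Lambda(u_k-K_xx_k-K_dd_k)^2+x_k^TM_1d_k+d_k^TM_2d_k .$$

Apply this identity to the centered signals and take expectations. Since $x_k$ is independent of $d_k$ and its covariance converges,

$$\sigma_e^2=\operatorname{tr}M_2+\Lambda\lim_k\operatorname{Var}(\tilde s_k-\tau_k),\qquad \tau_k=K_x\tilde x_k+K_dd_k-K_\nu\nu_k .$$

The gain $K_\nu$ is the steady-state regression coefficient of $K_x\tilde x_k+K_dd_k$ on $\nu_k$. So $\tau_k$ is uncorrelated with $\nu^k$ when $\Sigma_0=\Sigma$. For general $\Sigma_0$, it follows that $\operatorname{Cov}(\tau_k,\nu_i)=O(t^{k+i})$ for $i\le k$ and some $t<1$. By the first assertion, $\operatorname{Var}\mathbb E[\tau_k\mid\nu^k]\to0$.

The variable $\tilde s_k$ has bounded variance and is a function of $\nu^k$ and of randomness independent of $(x_0,d)$. Hence $\operatorname{Cov}(\tilde s_k,\tau_k)\to0$. This proves (3) up to an additive constant that does not depend on the scheme. The constant is $D_{\inf}$, because $K_\star$ gives $\tilde s=0$. ∎

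### B. Admissibility of the scheme in Section V

Condition on the offset. Let $\lambda_k^\circ=\kappa\nu_k+\sum_i\alpha_{k-i}q_i$, where $i$ runs over the blocks preceding that of $k$. By (18), the errors $\eta_k$ in a full block are a fixed bounded function of the $\lambda_k^\circ$ in that block. This function is continuous outside a countable union of hyperplanes.

The process formed by $d$, $\tilde x$, $\lambda^\circ$ and the first sum in (19) is Gaussian. Under time shifts by growing multiples of $N$, its finite-dimensional laws converge. The limits do not depend on the law of $x_0$, and they give the $\lambda_k^\circ$ of a block a joint density. By the continuous mapping theorem and uniform integrability, the first and second moments of $(d,\tilde x,\tilde s)$, at every lag, converge along each residue class modulo $N$.

Now $x=\xi+\tilde x$ and $u=K_x\xi+K_\nu\nu+\tilde s$, where

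$$\xi_{k+1}=(A+B_2K_x)\xi_k+(G+B_2K_\nu)\nu_k+B_2\tilde s_k$$

is a stable recursion. So the moments of $(x,y,u,d)$ are bounded and converge in the same way. Their limits depend on $k$ only through its position in its block. Averaging over the offset makes that position uniform, so the loop is AWSS. ∎
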